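\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb,booktabs}

\newcommand{\Cheb}{\operatorname{Cheb}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cof}{\operatorname{cof}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\hK}{\hat{\mathbf{K}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\begin{document}

\title{Matrix-free Monolithic Multigrid for High-Order Stokes Discretizations:\\
Degree-Uniform W-cycle Convergence and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the monolithic W-cycle with one symmetric inexact Uzawa smoothing step for
continuous $\cQ_k$-$\cQ_{k'}$ discretizations of the Stokes system, possibly with a fixed
reaction term. The domain is Lipschitz, and the meshes are quasi-uniform and consist of
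quadrilaterals or parallelepipeds, each with an interior vertex. Both blocks of the smoother are
Chebyshev-type polynomials. We give polynomial degrees for which the convergence rate is bounded
independently of the mesh size, the number of levels, and $k$.
For $k'=\lfloor\omega k\rfloor$ with fixed $\omega\in[1/2,1)$, and Jacobi scaling in the
Gauss-Lobatto basis, $O(\sqrt{k\log k})$ operator applications per level suffice. Under uniform
refinement of a mesh with an affine cell, this order is also necessary for every stable Uzawa-type
method with diagonally scaled polynomial velocity updates. With vertex-patch solves in place of the
diagonal, $O(1)$ applications suffice. For Taylor-Hood elements with inf-sup constant $\beta$,
the degrees $O(k^{1/2+\varepsilon})$ for the velocity, with a shifted diagonal, and $O(1/\beta)$
for the pressure suffice.
\end{abstract}

\section{Introduction}

Many algorithms for viscous incompressible flow spend most of their time on the (generalized) Stokes problem
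\begin{equation}\label{eq:stokes}
 -\Delta u+\gamma u+\nabla p=f,\quad \div u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected Lipschitz domain, the viscosity
is scaled to one, and $\gamma\ge0$ is fixed. Mixed finite elements of degree $k$ turn
\eqref{eq:stokes} into a symmetric indefinite system
\[
 \K x=\begin{pmatrix}A&B^T\\B&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}
 =\begin{pmatrix}f\\g\end{pmatrix}.
\]

Monolithic multigrid methods treat this system as a whole. Their theory goes back to
Verf\"urth \cite{Ver84a} and covers, among others, Braess-Sarazin smoothers \cite{BS97} and
Uzawa-type smoothers \cite{SZ03,DJRWZ18}. Robustness in $\gamma$ is treated in \cite{Tak15}.
Brenner, Li, and Sung \cite{BLS14} avoid full elliptic regularity by placing an optimal
preconditioner for $A$ inside the smoother. In all these results the degree $k$ is fixed and
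hidden in the constants.

Our starting point is the work of Jodlbauer, Langer, Wick, and Zulehner \cite{JLWZ22}.
They use the symmetric inexact Uzawa step \cite{BWY90,SZ03}
\begin{equation}\label{eq:uzawa}
\begin{aligned}
 u^{*}&=u+\hat A^{-1}(f-Au-B^Tp),\\
 p^{+}&=p+\hat S^{-1}(Bu^{*}-g),\\
 u^{+}&=u+\hat A^{-1}(f-Au-B^Tp^{+}),
\end{aligned}
\end{equation}
and make it matrix-free by taking Chebyshev-Jacobi polynomials for $\hat A^{-1}$ and $\hat S^{-1}$.
For Taylor-Hood elements of fixed degree, they prove W-cycle convergence under full regularity and
with sufficiently many smoothing steps. Two questions remain.
First, their bound does not tend to zero as the Chebyshev degrees grow, although their experiments
improve markedly, and the degrees have to be found by trial.
Second, matrix-free methods are attractive above all for large $k$, since a product with $\K$ costs
$O(k)$ operations per unknown instead of $O(k^d)$ \cite{KK12}. Whether the \emph{solver}
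keeps this gain depends on how many products it needs as $k$ grows.

For scalar problems, Jacobi smoothing of spectral elements was introduced in \cite{RP87} and analyzed
in one dimension in \cite{MM88}. Its Chebyshev acceleration is studied by experiments and by Fourier
analysis in \cite{SSB14,FMWK19,TBH21}. Degree-independent Schwarz methods on vertex patches are due to
Pavarino \cite{Pav93}; see \cite{BF21} for a fast realization. For the Stokes system,
degree-robust monolithic multigrid has been pursued numerically in \cite{RM24}. We know of no
convergence proof for a monolithic Stokes multigrid method that is uniform in $k$.

In this paper we give such a proof. We keep the step \eqref{eq:uzawa}, apply it once on each visit to
a level, and change the two polynomials. If their degrees are $n_A-2$ and $n_S-2$, the two-grid rate is at most
\begin{equation}\label{eq:rateintro}
 c\left[\Big(\frac{\kappa}{n_A^2}\Big)^{s}+\frac1{(\beta n_S)^2}\right],\qquad 0<s<\tfrac12,
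\end{equation}
provided that $n_A$ exceeds a multiple of $\sqrt\kappa$ and that the inf-sup constant $\beta$ decays at
most algebraically in $k$. The number $\kappa$ measures the quality of the diagonal, or of its replacement,
for the velocity block. Theorem~\ref{thm:main} states this precisely, together with conditions under
which the W-cycle obeys the same bound. Convexity of $\Omega$ is not needed.
On quasi-uniform meshes of quadrilaterals or parallelepipeds, each with an interior vertex, the consequences are as follows.
\begin{itemize}
\item For the pairs $\cQ_k$-$\cQ_{\lfloor\omega k\rfloor}$, $1/2\le\omega<1$, with Jacobi scaling, the
W-cycle converges uniformly with $n_A\sim\sqrt{k\log k}$ and bounded $n_S$. On affine meshes, with
geometric coarsening down to a fixed problem, a fixed error reduction then costs
$O(k^{3/2}\sqrt{\log k})$ operations per unknown. This is asymptotically less than one product with the assembled matrix.
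\item The order $\sqrt{k\log k}$ cannot be lowered by other diagonals, polynomials, pressure solvers, or
coarse solvers, as long as the errors stay bounded during the iteration. This holds, for instance,
under uniform refinement of a mesh with an affine cell (Theorem~\ref{thm:lower}).
\item With vertex patches for the velocity, bounded $n_A$ and $n_S$ suffice for these pairs.
\item For Taylor-Hood elements, $n_S\sim1/\beta$ suffices, together with $n_A=O(k^{1/2+\varepsilon})$ for
a shifted diagonal, or with bounded $n_A$ for vertex patches.
\end{itemize}

The proof rests on two observations. For a polynomial adapted to the whole spectrum, the
difference $\hat A-A$ is small, whereas \cite{JLWZ22} bounds it by $\hat A$. The polynomial itself is known
from positive definite problems \cite{VB13,Lot22}. Furthermore, there is a norm, which treats
discretely divergence-free velocities separately, in which the small parameters of the two blocks
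decouple even without full regularity. Norms built from sums of spaces and the Bogovskii
operator have been used before to obtain estimates uniform in $\gamma$; see \cite{Tak15,MSW13}.

Section~\ref{sec:disc} describes the discretization. Section~\ref{sec:mg} contains the algorithm, the
convergence theorem, and its proof by an approximation and a smoothing property.
In Section~\ref{sec:degrees} we derive sufficient and necessary Chebyshev degrees.
Section~\ref{sec:concl} lists what remains open, and Appendix~\ref{app} supplies the inf-sup conditions.

\section{Variational Formulation and High-Order Discretization}\label{sec:disc}

Let $V=H^1_0(\Omega)^d$ and $Q=L^2(\Omega)/\mathbb R$. We write $\|\cdot\|_t$ for the norm of $H^t(\Omega)$;
for pressures it is the quotient norm. Put
\[
 a(u,v)=(\nabla u,\nabla v)+\gamma(u,v),\qquad b(v,q)=-(q,\div v),\qquad \|v\|_a=a(v,v)^{1/2},
\]
and $\mathcal B((u,p),(v,q))=a(u,v)+b(v,p)+b(u,q)$. Then $|b(v,q)|\le\|v\|_a\|q\|_0$. The weak solution
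of \eqref{eq:stokes} satisfies $\mathcal B((u,p),(v,q))=\langle f,v\rangle$ for all $(v,q)\in V\times Q$.
Let $Z=\{v\in V:\div v=0\}$, and fix $s\in(0,1/2)$.
We use three known facts about bounded Lipschitz domains.

\begin{description}
\item[(F1)] The weak solution satisfies $\|u\|_{1+s}+\|p\|_s\le c\|f\|_{s-1}$; see \cite[Chapter~10]{MW12}.
For $\gamma>0$, move $\gamma u$ to the right-hand side.
\item[(F2)] There is a projection $\Pi$ of $V$ onto $Z$ with $\|\Pi v\|_0\le c\|v\|_0$ that is bounded on
$H_0^m(\Omega)^d$ for every integer $m\ge1$. Indeed, take $\Pi=I-\mathcal G\div$ with the Bogovskii right inverse
$\mathcal G$ of the divergence, which is bounded from $H^1(\Omega)^*$ to $L^2$ and from
$H_0^{m-1}$ to $H_0^m$ \cite{GHH06}.
\item[(F3)] The spaces $\tilde H^t$ of functions whose zero extension lies in $H^t(\mathbb R^d)$ form an
interpolation scale \cite{CHM15}. For $0\le t\le m_0$ they are therefore the domains of the powers of one
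positive self-adjoint operator. Spectral truncation at $1/\delta$ gives $v_\delta\in H_0^{m_0}$ with
\[
 \|v-v_\delta\|_{t_0}\le c\,\delta^{t-t_0}\|v\|_t,\qquad
 \|v_\delta\|_{t_1}\le c\,\delta^{t-t_1}\|v\|_t\qquad (v\in\tilde H^t)
\]
for integers $0\le t_0\le t\le t_1\le m_0$. We need only $\tilde H^1=H_0^1$ and $\tilde H^{1+s}=H^{1+s}\cap H^1_0$.
\end{description}

On each level $\ell=0,\dots,L$, let $\cT_\ell$ be a conforming partition of $\Omega$ into cells
$\tau=T_\tau((-1,1)^d)$. The maps $T_\tau$ are multilinear, orientation-preserving bijections with
$\|DT_\tau\|\le ch_\ell$ and $\|(DT_\tau)^{-1}\|\le c/h_\ell$. The spaces $V_\ell\subset V$ and
$Q_\ell\subset Q$ consist of continuous mapped $\cQ_{k_\ell}$ and $\cQ_{k'_\ell}$ functions, where
$1\le k'_\ell<k_\ell\le ck'_\ell$. We use nodal bases at the Gauss-Lobatto points and exact integration.
The spaces $X_\ell=V_\ell\times Q_\ell$ are assumed to be nested, with
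\[
 h_\ell\le h_{\ell-1}\le c\,h_\ell,\qquad k_{\ell-1}\le k_\ell\le c\,k_{\ell-1}.
\]
This allows mesh coarsening, degree halving, and mixtures of the two. Define
\[
 Z_\ell=\{v\in V_\ell: b(v,q)=0\ \forall q\in Q_\ell\},\qquad
 \|q\|_{b,\ell}=\sup_{0\ne v\in V_\ell}\frac{b(v,q)}{\|v\|_a},\qquad
 \beta_\ell=\min_{0\ne q\in Q_\ell}\frac{\|q\|_{b,\ell}}{\|q\|_0},
\]
and $\beta=\min_\ell\beta_\ell$. Our only stability assumption is
\begin{equation}\label{eq:infsup}
 \beta_\ell\ge c_0\,k_\ell^{-\alpha}\qquad\text{for some }c_0>0,\ \alpha\ge0 .
\end{equation}
Appendix~\ref{app} verifies it under the mesh condition of \cite{Zul22}:
\begin{description}
\item[(M)] Every cell has a vertex in $\Omega$, and for $d=3$ the maps $T_\tau$ are affine.
\end{description}
One can then take $\alpha=1+d/2$ for Taylor-Hood elements, $k'=k-1$, and $\alpha=0$ for
$k'=\lfloor\omega k\rfloor$ with $1/2\le\omega<1$. The two families coincide for $k\le1/(1-\omega)$.

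Fix $\varepsilon\in[0,1]$, with $\varepsilon>0$ if $\alpha>0$, and define the resolution length
\[
 \eta_\ell=h_\ell\,k_\ell^{\varepsilon-1}.
\]
From now on, $c$ is a generic positive constant. It may depend on $\Omega,\gamma,s,\varepsilon,\alpha,c_0$ and on
the constants in the assumptions, but not on the level, the mesh size, the degree, or the parameters of the smoother.
We write $\sim$ for two-sided bounds with such constants; for example, $\eta_\ell\sim\eta_{\ell-1}$.
The level index is dropped where possible.

\begin{Lemma}\label{lem:approx}
\begin{itemize}
\item[(a)] For $v\in V$ there is $v_h\in V_\ell$ with $\|v_h\|_a+(k/h)\|v-v_h\|_0\le c\|v\|_a$.
\item[(b)] $\min_{q\in Q_\ell}\|r-q\|_0\le c\,\eta^t\|r\|_t$ for $r\in H^t(\Omega)$ and $t\in\{s,1\}$.
\item[(c)] Under \eqref{eq:infsup}, $\min_{z\in Z_\ell}\|w-z\|_a\le c\,\eta^s\|w\|_{1+s}$ for $w\in Z\cap H^{1+s}(\Omega)^d$.
\end{itemize}
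\end{Lemma}

\begin{proof}
On the reference cell, Gauss-Lobatto interpolation $I_k$ has an error of order $k^{i-m}$ from $H^m$ to $H^i$
for $i\in\{0,1\}$ and $m>(d+i)/2$; see \cite[Section~14]{BM97}. The mapped interpolant reproduces
polynomials of total degree $k$ in the physical variables. We subtract on each cell an averaged Taylor
polynomial of an extension of $v$ and scale. For integers $m$ this gives
\begin{equation}\label{eq:interp}
 \|v-I_kv\|_i\le c_m\,(h/k)^{m-i}\|v\|_m,\qquad (d+i)/2<m\le k+1 .
\end{equation}
For (a), take $v_h=I_kv_\delta$ with $\delta=h/k$ and $m=3$. For (b), use \eqref{eq:interp} with degree
$k'$, $i=0$, $m=2$, and interpolate between $L^2$ and $H^2$.

For (c) we trade smoothness against the inf-sup constant, a device known from the $p$-version
\cite{Vog83,SS96}. Fix $m_0\ge3$ with $\varepsilon(m_0-1)\ge\alpha$. Let $m=\min(m_0,k+1)$ and
$\tilde w=\Pi w_\eta\in Z$. By (F2) and (F3),
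\[
 \|w-\tilde w\|_a=\|\Pi(w-w_\eta)\|_a\le c\,\eta^s\|w\|_{1+s},\qquad
 \|\tilde w\|_m\le c\,\eta^{1+s-m}\|w\|_{1+s}.
\]
Correcting the discrete divergence of $I_k\tilde w$ by the inf-sup condition, we obtain
\[
 \min_{z\in Z_\ell}\|\tilde w-z\|_a\le(1+\beta_\ell^{-1})\|\tilde w-I_k\tilde w\|_a
 \le c\,k^{\alpha-\varepsilon(m-1)}\,\eta^s\|w\|_{1+s}.
\]
The power of $k$ is bounded, because $m=m_0$ or $k<m_0$.
\end{proof}

\section{Matrix-free Monolithic Multigrid Solvers}\label{sec:mg}

\subsection{Multigrid Algorithm and Convergence Theorem}

We identify finite element functions with their coefficient vectors, and write $\|v\|_M^2=\langle Mv,v\rangle$
for symmetric $M\ge0$. Let $C_n$ be the Chebyshev polynomial of the first kind. For $n\ge2$ and $0<M\le D$, define
\[
 \rho_n(t)=\frac{1-C_n(1-2t)}{2n^2t},\qquad \varphi_n(t)=\frac{1-\rho_n(t)}t,\qquad
 \Cheb(M,D,n)=\varphi_n(D^{-1}M)\,D^{-1}.
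\]
The polynomials $y_n=n^2\varphi_n$ satisfy $y_0=y_1=0$ and $y_{n+1}=2(1-2t)y_n-y_{n-1}+4n^2$.
Hence $\Cheb(M,D,n)$ is applied with $n-2$ products with $M$. For odd $n$, it amounts to two sweeps of the
fourth-kind Chebyshev iteration of \cite{Lot22}.

For the velocity we take a symmetric matrix $D_A$ and a number $\kappa=\kappa_\ell\ge1$ such that
\begin{equation}\label{eq:D1}
 \|v\|_a^2\le\|v\|_{D_A}^2\le\kappa\,\big(\|v\|_a^2+\eta^{-2}\|v\|_0^2\big)\qquad\forall v\in V_\ell .
\end{equation}
Examples are given in Section~\ref{sec:degrees}. Some of them also satisfy
\begin{equation}\label{eq:D2}
 \kappa\,\eta^{-2}\|v\|_0^2\le c\,\|v\|_{D_A}^2\qquad\forall v\in V_\ell .
\end{equation}
For the pressure we take a multiple $D_S$ of the diagonal of the mass matrix, scaled so that
\begin{equation}\label{eq:DS}
 \|q\|_0\le\|q\|_{D_S}\le c\|q\|_0 .
\end{equation}
This is possible by \eqref{eq:mass} below. Pressure residuals annihilate constants, and we read the output of
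$D_S^{-1}$ modulo constants. The corresponding norm on $Q_\ell$ is the quotient norm, for which
\eqref{eq:DS} remains true.

The smoother has two level-independent parameters, $\theta\in(0,1]$ and an integer $n_S\ge2$. Set
\begin{equation}\label{eq:setup}
\begin{aligned}
 n_A&=1+\lceil\sqrt{\kappa}/\theta\rceil, &\qquad \hat A^{-1}&=\Cheb(A,D_A,n_A),\\
 \tilde S&=B\hat A^{-1}B^T, & \hat S^{-1}&=\Cheb(\tilde S,D_S,n_S).
\end{aligned}
\end{equation}
One step \eqref{eq:uzawa} then needs $O(n_An_S)$ applications of $A$, $B$, $B^T$, $D_A^{-1}$, and $D_S^{-1}$.
Its iteration matrix is
\[
 \mathbf S=\mathbf I-\hK^{-1}\K,\qquad \hK=\begin{pmatrix}\hat A&B^T\\B&\tilde S-\hat S\end{pmatrix}.
\]
Prolongation is the inclusion, and restriction is its transpose. Let $\mathbf R_\ell:X_\ell\to X_{\ell-1}$ be
the Ritz projection for $\mathcal B$. With one pre-smoothing step, no post-smoothing, and an exact solve on level $0$,
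the two-grid method and the W-cycle have the iteration matrices
\[
 \mathbf M_\ell=(\mathbf I-\mathbf R_\ell)\mathbf S_\ell,\qquad
 \mathbf E_\ell=\mathbf M_\ell+\mathbf E_{\ell-1}^2\mathbf R_\ell\mathbf S_\ell,\qquad \mathbf E_0=0 .
\]

To measure errors, put $|v|_\ell=\theta\,(\|v\|_a^2+\eta_\ell^{-2}\|v\|_0^2)^{1/2}$ and
\begin{equation}\label{eq:norm}
 \|(u,p)\|_{X_\ell}=\min_{\substack{u=z+w+v\\ z\in Z_\ell,\ w,v\in V_\ell}}
 \big(\|z\|_a+n_S\|w\|_a+|v|_\ell\big)+n_S^{-1}\|p\|_0 .
\end{equation}
This norm is equivalent to that of $H^1\times L^2$, with constants that involve only $\theta$ and $n_S$:
\begin{equation}\label{eq:energy}
 \theta\|u\|_a+n_S^{-1}\|p\|_0\le\|(u,p)\|_{X_\ell}\le n_S\|u\|_a+n_S^{-1}\|p\|_0 .
\end{equation}
With $|f|^*_\ell=\sup_{v\in V_\ell}\langle f,v\rangle/|v|_\ell$, its dual norm is
\begin{equation}\label{eq:dual}
 \|(f,g)\|_{X_\ell^*}=\max\Big\{\sup_{z\in Z_\ell}\frac{\langle f,z\rangle}{\|z\|_a},\
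 \sup_{w\in V_\ell}\frac{\langle f,w\rangle}{n_S\|w\|_a},\ |f|_\ell^*,\
 n_S\sup_{q\in Q_\ell}\frac{\langle g,q\rangle}{\|q\|_0}\Big\}.
\end{equation}

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:infsup} and \eqref{eq:D1} on all levels, and let
\[
 \sigma=\theta^{2s}+(\beta n_S)^{-2}.
\]
There are $c_1,c_2>0$, independent of $L$, $h_\ell$, $k_\ell$, $\kappa_\ell$, $\theta$, and $n_S$, such that for all $\ell\ge1$:
\begin{itemize}
\item[(a)] $\|\mathbf M_\ell\|_{L(X_\ell,X_\ell)}\le c_1\sigma$.
\item[(b)] $\|\mathbf E_\ell\|_{L(X_\ell,X_\ell)}\le2c_1\sigma$ if $n_S\,\sigma\le c_2$.
\item[(c)] If \eqref{eq:D2} holds on all levels, then $\sigma\le c_2$ suffices in (b).
\end{itemize}
\end{Theorem}

Since $\theta\sim\sqrt\kappa/n_A$, part (a) is the bound \eqref{eq:rateintro}. The proof follows
Hackbusch's splitting \cite{Hac85}. Because of the scaling in \eqref{eq:norm}, the small factor appears in the
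approximation property.

\subsection{Approximation Property}

For $F=(f,g)\in X_\ell^*$ and $j\in\{\ell-1,\ell\}$, let $x_j=(u_j,p_j)\in X_j$ solve
$\mathcal B(x_j,y)=\langle F,y\rangle$ for all $y\in X_j$. Define the seminorm
\[
 e(F)=\|u_\ell-u_{\ell-1}\|_a+\min_{q\in Q_{\ell-1}}\|p_\ell-q\|_{b,\ell}.
\]
If $g=0$, then $u_j\in Z_j$ and $\|u_j\|_a=\sup_{z\in Z_j}\langle f,z\rangle/\|z\|_a$.
The next lemma is the central estimate. Its right-hand side contains neither a factor $1/\beta$ nor the
$H^{-1}$ norm of $f$.

\begin{Lemma}\label{lem:key}
For $F=(f,0)$,
\[
 e(F)\le c\,\theta^s\big(|f|_\ell^*+\min\{\|u_{\ell-1}\|_a,\|u_\ell\|_a\}\big).
\]
\end{Lemma}

\begin{proof}
Normalize the bracket to one. By the Riesz theorem there is $\phi\in V_\ell$ with $|\phi|_\ell\le1$ and
\[
 \langle f,v\rangle=\theta^2a(\phi,v)+(f_0,v),\qquad f_0=\theta^2\eta^{-2}\phi .
\]
The first functional is bounded by $\theta\|v\|_a$. The corresponding discrete solutions satisfy
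$\|u_j\|_a\le\theta$ and $\|p_\ell\|_{b,\ell}\le2\theta$, so they contribute at most $4\theta$ to $e(F)$.
It remains to treat the load $f_0$. Denoting its discrete solutions again by $(u_j,p_j)$, we have
\[
 \|f_0\|_0\le\theta/\eta,\qquad \min_j\|u_j\|_a\le2 .
\]

Let $(w,r)\in Z\times Q$ be the continuous solution for $f_0$, and put $N=\|w\|_a$. By (F2), the functional
$v\mapsto(f_0,\Pi v)=a(w,\Pi v)$ is represented by some $\tilde f\in L^2(\Omega)^d$ with
\[
 \|\tilde f\|_0\le c\,\theta/\eta,\qquad\|\tilde f\|_{-1}\le cN .
\]
Since $f_0-\tilde f$ annihilates $Z$, it equals $\nabla\psi$ with $\|\psi\|_1\le c\,\theta/\eta$.
Thus $(w,r-\psi)$ is the solution for the load $\tilde f$. By (F1) and interpolation,
\[
 \|w\|_{1+s}+\|r-\psi\|_s\le c\|\tilde f\|_{s-1}\le c\,N^{1-s}(\theta/\eta)^s .
\]

Let $z_j$ be the $a$-orthogonal projection of $w$ onto $Z_j$, and let $q$ be the $L^2$ projection of $r$ onto
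$Q_{\ell-1}$. Lemma~\ref{lem:approx}, applied to $w$, $r-\psi$, and $\psi$, gives
\[
 \delta:=\max_j\|w-z_j\|_a+\|r-q\|_0\le c\,(N^{1-s}\theta^s+\theta).
\]
For $z\in Z_j$ we have $a(u_j-z_j,z)=b(z,r-q)$. Hence $\|w-u_j\|_a\le\delta$ for both $j$.
In particular,
\[
 N\le2+\delta\le c\,(1+N^{1-s}).
\]
Therefore $N\le c$ and $\delta\le c\,\theta^s$. Finally,
$b(v,p_\ell-q)=a(w-u_\ell,v)+b(v,r-q)$ for $v\in V_\ell$, so $\|p_\ell-q\|_{b,\ell}\le2\delta$.
The load $f_0$ thus contributes at most $4\delta$ to $e(F)$.
\end{proof}

\begin{Lemma}[Approximation property]\label{lem:ap}
$\|(\mathbf I-\mathbf R_\ell)\K_\ell^{-1}\|_{L(X_\ell^*,X_\ell)}\le c\,\sigma$.
\end{Lemma}

\begin{proof}
For $F=(0,g)$ we have $\|p_j\|_{b,j}=\|u_j\|_a$, and hence
\[
 \|u_j\|_a^2=-\langle g,p_j\rangle\le n_S^{-1}\|F\|_{X_\ell^*}\|p_j\|_0\le(\beta n_S)^{-1}\|F\|_{X_\ell^*}\|u_j\|_a .
\]
So $e(F)\le3(\beta n_S)^{-1}\|F\|_{X^*_\ell}$. Together with Lemma~\ref{lem:key} and \eqref{eq:dual}, this gives
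$e(F)\le c\sqrt\sigma\,\|F\|_{X_\ell^*}$ for all $F$.

Let $F'$ be a second functional, with solutions $x_j'$. By symmetry and Galerkin orthogonality, for all $q,q'\in Q_{\ell-1}$,
\begin{align*}
 \langle F',x_\ell-x_{\ell-1}\rangle&=\mathcal B(x_\ell-x_{\ell-1},x'_\ell-x'_{\ell-1})\\
 &=a(u_\ell-u_{\ell-1},u'_\ell-u'_{\ell-1})+b(u_\ell-u_{\ell-1},p'_\ell-q')+b(u'_\ell-u'_{\ell-1},p_\ell-q).
\end{align*}
For the best $q$ and $q'$, this is at most $e(F)e(F')\le c\,\sigma\|F\|_{X_\ell^*}\|F'\|_{X_\ell^*}$.
Since $x_\ell-x_{\ell-1}=(\mathbf I-\mathbf R_\ell)\K_\ell^{-1}F$, the claim follows.
\end{proof}

The spaces $Z_\ell$ are not nested. Nevertheless, the norms of neighboring levels are comparable.

\begin{Lemma}\label{lem:levels}
$\|x\|_{X_\ell}\sim\|x\|_{X_{\ell-1}}$ for all $x\in X_{\ell-1}$.
\end{Lemma}

\begin{proof}
On $V_\ell$ consider the two norms $[u]_j=\min_{z\in Z_j}(\|z\|_a+|u-z|_\ell)$, $j\in\{\ell-1,\ell\}$.
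Their dual norms are $\max\{\|u_j\|_a,|f|^*_\ell\}$, where $u_j$ belongs to the load $(f,0)$.
These are equivalent by Lemma~\ref{lem:key}. Hence $[\cdot]_{\ell-1}\sim[\cdot]_\ell$.
Consequently, for $z$ in either of the spaces $Z_{\ell-1}$, $Z_\ell$, there is $z'$ in the other with
\[
 \|z'\|_a+|z-z'|_\ell\le c\|z\|_a .
\]

Let $u\in V_{\ell-1}$, and recall that $|\cdot|_\ell\sim|\cdot|_{\ell-1}$. A splitting $u=z+w+v$ on level $\ell-1$
yields the splitting $u=z'+w+(v+z-z')$ on level $\ell$. This proves one inequality.
Conversely, let $u=z+w+v$ be a splitting on level $\ell$. Lemma~\ref{lem:approx}(a) gives $w'\in V_{\ell-1}$ with
$\|w'\|_a+|w-w'|_\ell\le c\|w\|_a$. The remainder
\[
 u-z'-w'=v+(z-z')+(w-w')
\]
lies in $V_{\ell-1}$, and the other inequality follows.
\end{proof}

\subsection{Polynomial Smoothers and Smoothing Property}

For odd $n$, the upper bound in the next lemma is proved in \cite{Lot22} with the best constant.
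We include a short argument for all $n$.

\begin{Lemma}\label{lem:cheb}
Let $0<M\le D$ and $n\ge2$. Then $\hat M=\Cheb(M,D,n)^{-1}$ exists, and
\[
 M\le\hat M\le M+\pi^2n^{-2}D,\qquad \hat M\ge n^{-2}D .
\]
\end{Lemma}

\begin{proof}
By simultaneous diagonalization, it suffices to consider $D=1$ and $M=t=\sin^2x$ with $0<x\le\pi/2$.
Then $\rho_n(t)=\sin^2(nx)/(n^2\sin^2x)\in[0,1)$ and $\hat M-M=t\rho_n/(1-\rho_n)\ge0$.
If $\rho_n(t)\neq0$, then
\[
 \frac1{\hat M-M}=\frac{n^2}{\sin^2nx}-\frac1{\sin^2x}=\sum_{j=1}^{n-1}\frac1{\sin^2(x+j\pi/n)}\ge\frac{n^2}{\pi^2},
\]
because one of the angles lies in $(\pi-\pi/n,\pi]$. Finally, Markov's inequality gives
$|\rho_n'|\le(n-1)^2$ on $[0,1]$. Since $\rho_n(0)=1$, we get $\varphi_n\le n^2$.
\end{proof}

In particular $\hat A\ge A$. Hence $\tilde S\le BA^{-1}B^T\le D_S$, and the lemma applies to $\hat S$ as well.
With \eqref{eq:D1}, \eqref{eq:DS}, and \eqref{eq:setup}, it yields
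\begin{equation}\label{eq:blocks}
 \|v\|_{\hat A-A}\le\pi|v|_\ell,\qquad \|q\|_{\hat S-\tilde S}\le c\,n_S^{-1}\|q\|_0,\qquad
 n_S^{-1}\|q\|_0\le\|q\|_{\hat S}.
\end{equation}
Under \eqref{eq:D2}, the bound $n_A\le3\sqrt\kappa/\theta$ gives in addition
\begin{equation}\label{eq:blocks2}
 |v|_\ell^2\le\|v\|_a^2+c\,n_A^{-2}\|v\|_{D_A}^2\le c\,\|v\|_{\hat A}^2 .
\end{equation}
Put $\Gamma=1$ if \eqref{eq:D2} is assumed, and $\Gamma=n_S$ otherwise.

\begin{Lemma}[Smoothing property]\label{lem:sp}
$\|\K\mathbf S\|_{L(X_\ell,X_\ell^*)}\le c$ and $\|\mathbf S\|_{L(X_\ell,X_\ell)}\le c\,\Gamma$.
\end{Lemma}

\begin{proof}
Let $x=(u,p)$ have norm one, and let $u=z+w+v$ be a minimizing splitting in \eqref{eq:norm}.
Put $x_1=(z+w,0)$ and $x_2=(v,p)$. Since
\[
 \hK-\K=\begin{pmatrix}\hat A-A&0\\0&-(\hat S-\tilde S)\end{pmatrix}
\]
and $Bz=0$, we have $\mathbf Sx=x_1+y$, where $y=(y_u,y_p)$ solves
\[
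 \hK y=(\hK-\K)x_2-\K x_1=\begin{pmatrix}(\hat A-A)v-A(z+w)\\-(\hat S-\tilde S)p-Bw\end{pmatrix}
 =:\begin{pmatrix}f_1\\g_1\end{pmatrix}.
\]
From $0\le A\le\hat A$, $0\le\tilde S\le\hat S$, and \eqref{eq:blocks}, we get
\[
 \|f_1\|_{\hat A^{-1}}\le\|v\|_{\hat A-A}+\|z+w\|_a\le c,\qquad
 \|g_1\|_{\hat S^{-1}}\le\|p\|_{\hat S-\tilde S}+n_S\|w\|_a\le c .
\]
Moreover, $y_p=\hat S^{-1}(B\hat A^{-1}f_1-g_1)$ and $y_u=\hat A^{-1}(f_1-B^Ty_p)$.
As $B\hat A^{-1}B^T\le\hat S$, it follows that
\begin{equation}\label{eq:y}
 \|y_u\|_{\hat A}+\|y_p\|_{\hat S}\le c,\qquad\text{and hence}\qquad \|y_u\|_a+n_S^{-1}\|y_p\|_0\le c .
\end{equation}
To bound $\mathbf Sx=(z+w+y_u,y_p)$, count $y_u$ as part of the second summand in \eqref{eq:norm}.
This gives $\|\mathbf Sx\|_{X_\ell}\le c\,n_S$. Under \eqref{eq:D2}, count it as the third summand instead.
Then \eqref{eq:blocks2} gives $\|\mathbf Sx\|_{X_\ell}\le c$.

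Now let $(f,g)=\K\mathbf Sx$. From
\[
 \langle f,v'\rangle=a(z+w+y_u,v')+b(v',y_p)
\]
and \eqref{eq:y}, the first two terms in \eqref{eq:dual} are bounded by $c$. For the other two, we use the identity
$\K\mathbf S=(\hK-\K)(\mathbf I-\mathbf S)$, as in \cite{SZ03}. It gives
\[
 f=(\hat A-A)(v-y_u),\qquad g=-(\hat S-\tilde S)(p-y_p).
\]
By the Cauchy-Schwarz inequality, \eqref{eq:blocks}, and \eqref{eq:y}, we obtain
$\langle f,v'\rangle\le c|v'|_\ell$ and $\langle g,q\rangle\le c\,n_S^{-1}\|q\|_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from $\mathbf M_\ell=[(\mathbf I-\mathbf R_\ell)\K^{-1}][\K\mathbf S]$ and
Lemmas~\ref{lem:ap} and~\ref{lem:sp}. For (b) and (c) we may assume $\sigma\le1$.
Then $\mathbf R_\ell\mathbf S=\mathbf S-\mathbf M_\ell$ has norm at most $c\,\Gamma$ in $X_\ell$.
By Lemma~\ref{lem:levels}, the norms $\zeta_\ell$ of $\mathbf E_\ell$ satisfy
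\[
 \zeta_0=0,\qquad \zeta_\ell\le c_1\sigma+c_3\Gamma\,\zeta_{\ell-1}^2 .
\]
If $4c_1c_3\Gamma\sigma\le1$, induction gives $\zeta_\ell\le2c_1\sigma$.
\end{proof}

\section{Choice of the Chebyshev Degrees}\label{sec:degrees}

\subsection{Diagonal and Vertex-Patch Scalings}

Let $-1=\xi_0<\dots<\xi_k=1$ be the Gauss-Lobatto points, $w_i$ their weights, and $L_n$ the Legendre polynomials.
We recall from \cite{BM97} that the quadrature rule is exact up to degree $2k-1$, that $w_0=w_k=2/(k(k+1))$, and that
\[
 1+\xi_i\sim (i/k)^2,\qquad w_i\sim i/k^2\qquad(1\le i\le k/2).
\]
Moreover, $\|v\|^2\le\sum_iw_iv(\xi_i)^2\le3\|v\|^2$ for polynomials $v$ of degree $k$, where $\|\cdot\|$ is the norm of
$L^2(-1,1)$. Let $\mathsf a$ and $\mathsf m$ be the stiffness and mass matrices of the Lagrange basis $l_0,\dots,l_k$.
The last inequality shows that
\begin{equation}\label{eq:mass}
 \diag(\mathsf m)\sim\mathsf m .
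\end{equation}
By tensor products and scaling, the same holds for the pressure mass matrix and for the velocity mass matrix $M_v$.

For $0<i<k$, integration by parts and the quadrature rule give $\mathsf a_{ii}=-w_il_i''(\xi_i)$.
The Legendre equation gives $l_i''(\xi_i)=L_k''(\xi_i)/(3L_k(\xi_i))$. Together with the analogous computation at the end points, this yields the classical formulas
\[
 \mathsf a_{ii}=\frac{k(k+1)\,w_i}{3(1-\xi_i^2)}\quad(0<i<k),\qquad \mathsf a_{00}=\mathsf a_{kk}=\frac{k^2+k+1}6 .
\]
Therefore
\begin{equation}\label{eq:aii}
 \mathsf a_{ii}=\mathsf a_{k-i,k-i}\sim\frac{k^2}{i+1}\qquad(0\le i\le k/2).
\end{equation}

\begin{Lemma}\label{lem:jacobi}
For every $\varepsilon\in[0,1]$, with $\eta=hk^{\varepsilon-1}$, and all $v\in V_\ell$,
\[
 c^{-1}\|v\|_a^2\le\|v\|_{\diag(A)}^2\le c\,k^{1+\varepsilon}\log k\,\big(\|v\|_a^2+\eta^{-2}\|v\|_0^2\big).
\]
\end{Lemma}

\begin{proof}
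Consider first a polynomial $v$ of degree $k$ on $(-1,1)$. If $v(\pm1)=0$, expand it in the polynomials
$(1-x^2)L_n'$, $1\le n<k$. They are orthogonal both in the $H^1$ seminorm and for the weight $(1-x^2)^{-1}$, and the ratio of the squared norms is $n(n+1)$.
With the quadrature rule, this gives
\[
 \|v'\|^2\le k(k-1)\int_{-1}^1\frac{v^2}{1-x^2}\,dx\le3\sum_{0<i<k}\mathsf a_{ii}v(\xi_i)^2 .
\]
Adding the two end point functions, we obtain $\mathsf a\le5\diag(\mathsf a)$.
Conversely, \eqref{eq:aii} and the bound $\|v\|_\infty^2\le\|v\|^2+2\|v\|\|v'\|$ give, for any $v$ and $\delta=k^{\varepsilon-1}\le1$,
\[
 \sum_i\mathsf a_{ii}v(\xi_i)^2\le c\,k^2\log k\,\|v\|_\infty^2\le c\,\delta k^2\log k\,\big(\|v'\|^2+\delta^{-2}\|v\|^2\big).
\]
The stiffness matrix of the reference cell is a sum of $d$ Kronecker products with one factor $\mathsf a$ and
$d-1$ factors $\mathsf m$. By \eqref{eq:mass}, both bounds carry over to it. Finally,
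$\|v\|_a^2\sim h^{d-2}\sum_\tau|v\circ T_\tau|^2_{H^1}$ for all $v\in V_\ell$, and in particular for the basis functions.
\end{proof}

Let $\lambda$ be a number with $A\le\lambda\diag(A)$ and $\lambda\le c$. We consider three choices of $D_A$.

\begin{description}
\item[Jacobi.] $D_A=\lambda\diag(A)$ satisfies \eqref{eq:D1} with $\kappa\sim k^{1+\varepsilon}\log k$.
\item[Shifted Jacobi.] $D_A=\lambda\diag(A)+\eta^{-2}k^{1+\varepsilon}\log k\,\diag(M_v)$ satisfies both
\eqref{eq:D1} and \eqref{eq:D2} with $\kappa\sim k^{1+\varepsilon}\log k$.
\item[Vertex patches.] Let $V_\ell^i$ consist of the functions supported in the cells around the vertex $i$.
Let $2^dD_A^{-1}$ be the additive Schwarz operator for these subspaces, without a coarse space.
Then \eqref{eq:D1} and \eqref{eq:D2} hold with $\varepsilon=1$, that is $\eta=h$, and $\kappa\sim1$.
\end{description}

The first two assertions follow from Lemma~\ref{lem:jacobi} and \eqref{eq:mass}. The third is essentially
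Pavarino's estimate \cite{Pav93}, and we recall the argument. We have
\[
 \|v\|_{D_A}^2=2^d\min\Big\{\sum_i\|v_i\|_a^2:\ v=\sum_iv_i,\ v_i\in V_\ell^i\Big\}.
\]
Each cell lies in $2^d$ patches. This gives $A\le D_A$ and, with Friedrichs' inequality on the patches, \eqref{eq:D2}.
For the upper bound in \eqref{eq:D1}, take $v_i=I_k(\chi_iv)$ with the multilinear hat functions $\chi_i$.
In one variable, $I_k$ changes a polynomial of degree $k+1$ by a multiple of $L_{k+1}-L_{k-1}$, whose derivative is
$(2k+1)L_k$. On such polynomials, $I_k$ is therefore uniformly bounded in $L^2$ and in the $H^1$ seminorm.
By tensorization, $\sum_i\|v_i\|_a^2\le c\sum_i\|\chi_iv\|_a^2\le c(\|v\|_a^2+h^{-2}\|v\|_0^2)$.

\subsection{Sufficient Degrees and Arithmetical Cost}

\begin{Theorem}\label{thm:degrees}
Let all meshes satisfy (M), and let $\zeta\in(0,1)$, $\omega\in[1/2,1)$, and $\varepsilon_0\in(0,1]$.
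For each row of the following table there are degrees of the stated order such that
$\|\mathbf E_\ell\|_{L(X_\ell,X_\ell)}\le\zeta$ on all levels. The implied constants may depend on
$\zeta,\omega,\varepsilon_0$, but not on $L$, $h_\ell$, or $k=k_\ell$.
\begin{center}\upshape
\begin{tabular}{lllll}
\toprule
 & pressure degree & $D_A$ & $n_A$ & $n_S$\\
\midrule
(i) & $\lfloor\omega k\rfloor$ & Jacobi & $\sqrt{k\log k}$ & $1$\\
(ii) & $\lfloor\omega k\rfloor$ & vertex patches & $1$ & $1$\\
(iii) & $k-1$ & shifted Jacobi & $\sqrt{k^{1+\varepsilon_0}\log k}$ & $1/\beta$\\
(iv) & $k-1$ & vertex patches & $1$ & $1/\beta$\\
\bottomrule
\end{tabular}
\end{center}
For the two-grid method, (iii) also holds without the shift. In (i) and (ii), $\nu$ cycles reduce the error in
$H^1\times L^2$ by the factor $c\,\zeta^\nu$.
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:infsup} gives \eqref{eq:infsup}, with $\alpha=0$ in (i) and (ii).
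In (i) take $\varepsilon=0$. Then $n_S\sigma=n_S\theta^{2s}+\beta^{-2}n_S^{-1}$ becomes as small as we wish if we
choose first $n_S$ large and then $\theta$ small. So Theorem~\ref{thm:main}(b) applies.
In (iii) take $\varepsilon=\varepsilon_0$, and in (ii) and (iv) take $\varepsilon=1$. Choose for $\theta$ a small
constant and for $n_S$ a large multiple of $1/\beta$, and apply Theorem~\ref{thm:main}(c), or (a) for the two-grid method.
The last statement follows from \eqref{eq:energy}.
\end{proof}

Suppose that the cells are affine, that $\dim X_0$ is bounded, and that $\dim X_{\ell-1}\le\vartheta\dim X_\ell$
with a fixed $\vartheta<1/2$. By sum factorization, products with $A$, $B$, $B^T$ and grid transfers cost $O(k)$ operations per
unknown \cite{KK12}. In case (i), a W-cycle therefore costs
\[
 O\big(k_L^{3/2}\sqrt{\log k_L}\,\dim X_L\big)
\]
operations. For comparison, the assembled matrix has dense cell blocks, so that one product with it costs order $k_L^d\dim X_L$.

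\subsection{Necessary Degrees}

We now fix a level $\ell$ with $k=k_\ell\ge4$ and assume one of the following situations.
\begin{description}
\item[(h)] $k_{\ell-1}=k$, the mesh $\cT_\ell$ arises by bisecting the cells of $\cT_{\ell-1}$ in every direction, and
$\cT_{\ell-1}$ contains an affine cell.
\item[(p)] $\cT_\ell=\cT_{\ell-1}$, $k_{\ell-1}\le k-9$, and two affine cells with a common facet are translates of each other.
\end{description}
Put $\dist(v)=\min_{w\in V_{\ell-1}}\|v-w\|_{\diag(A)}$. The slowly converging error is a row of vortices in a layer of
width $h/k$ along a facet.

\begin{Lemma}\label{lem:vortex}
Under (h) or (p), there is $0\ne z\in V_\ell\cap Z$ with $\dist(z)\ge c\sqrt{k\log k}\,\|z\|_a$.
\end{Lemma}

\begin{proof}
Let the affine map $T$ take $(-1,1)^d$ onto the coarse cell in case (h). In case (p), let it map onto the union of the two cells,
with the common facet at $x_1=0$. Define $z\circ T=DT\,\hat z$ there, and $z=0$ elsewhere, by
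\[
 \hat z=\big(\Phi(x_1)\Psi'(x_2),\,-\Phi'(x_1)\Psi(x_2),\,0\big)(1-x_3^2),\qquad \Phi(x)=x(1-|x|)^{k-1}.
\]
For $d=2$, omit the third component and the last factor. We take
\[
 \Psi(x)=\max(x,0)^2(1-x)^{k-2}\ \text{ in case (h)},\qquad \Psi(x)=(1-x^2)^2L_{k-4}(x)\ \text{ in case (p)}.
\]
Then $\Phi,\Psi\in H_0^2(-1,1)$, and $z\in V_\ell\cap Z$. We claim that
\begin{equation}\label{eq:Psi}
 \|\Psi^{(j)}\|\le c\,k^j\|\Psi\|\quad(j\le2),\qquad
 \|\Psi-P\|\ge c\|\Psi\|\quad\text{for all polynomials $P$ of degree }k_{\ell-1}.
\end{equation}

In case (p), $\Psi$ is orthogonal to all polynomials of degree $k-9$. Its $k$th Legendre coefficient is at least $1/16$,
so $\|\Psi\|\sim\|L_{k-4}\|$. The derivative bounds follow from
$\|(1-x^2)^{j/2}L_n^{(j)}\|\le(n+1)^j\|L_n\|$.

In case (h), direct integration gives $\|\Psi\|\sim k^{-5/2}$ and $\|\Psi^{(j)}\|\le c\,k^{j-5/2}$.
Let $P$ be the best approximation, so that $\|P\|\le\|\Psi\|$. The interior Bernstein and Nikolskii inequalities give
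$|P'''|\le c\,k^{7/2}\|P\|\le c\,k$ on $[-1/2,1/2]$. Hence the third derivative of $\Psi-P$ is bounded by $c\,k$ on
$(-1/k,0)$ and on $(0,1/k)$, while its second derivative jumps by $2$ at the origin. Taylor expansion on both sides yields
\[
 2\le c\,\big(t^{-5/2}\|\Psi-P\|+tk\big)\qquad(0<t\le1/k).
\]
Taking for $t$ a small multiple of $1/k$ proves \eqref{eq:Psi}.

Since $\|\Phi^{(j)}\|\le c\,k^{j-3/2}$ for $j\le2$, we obtain from \eqref{eq:Psi} that
\[
 \|z\|_a^2\le c\,h^d\,k\,\|\Psi\|^2 .
\]
Now let $w\in V_{\ell-1}$ and $\hat w=(DT)^{-1}w\circ T$. In the diagonal form, keep only the cells with $x_1>0$, the
Kronecker product with $\mathsf a$ in the first direction, and the node planes $x_1=t_i=(1+\xi_i)/2\le1/(2k)$.
By \eqref{eq:mass},
\[
 \|z-w\|^2_{\diag(A)}\ge c\,h^d\sum_{t_i\le1/(2k)}\mathsf a_{ii}\,
 \|(\hat z_2-\hat w_2)(t_i,\cdot)\|^2_{L^2((-1,1)^{d-1})}.
\]
On these planes $\Phi'\ge1/4$, and $\hat w_2$ is a polynomial of degree $k_{\ell-1}$ in $x_2$.
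So each norm in the sum is at least $c\|\Psi\|$. The sum contains all $i\le c\sqrt k$.
By \eqref{eq:aii}, the right-hand side is at least $c\,h^dk^2\log k\,\|\Psi\|^2$.
\end{proof}

\begin{Theorem}\label{thm:lower}
Assume (h) or (p), and let $u^0=z$ be the field of Lemma~\ref{lem:vortex}. Consider any sequence
\[
 u^{j+1}=u^j-\hat A_j^{-1}r^j+w^j,\qquad \hat A_j^{-1}=P_j(D_j^{-1}A)D_j^{-1},\qquad 0\le j<J .
\]
Here $w^j\in V_{\ell-1}$ is arbitrary, $D_j\ge A$ is diagonal, $P_j$ is a polynomial with $P_j(t)>0$ and $tP_j(t)\le1$ on
$[0,1]$, and $\|r^j\|_{\hat A_j^{-1}}\le C_*\|u^0\|_a$. There are $c_4,c_5>0$, independent of $h$, $k$, and the sequence, such that
$\|u^J\|_a\le c_4\|u^0\|_a$ implies
\[
 \sum_{j<J}(1+\deg P_j)\ \ge\ \sum_{j<J}\big(\max_{[0,1]}P_j\big)^{1/2}\ \ge\ \frac{c_5}{C_*}\sqrt{k\log k}.
\]
\end{Theorem}

\begin{proof}
Put $\Lambda_j=\max_{[0,1]}P_j$. Markov's inequality for $tP_j(t)$ gives $\Lambda_j\le(1+\deg P_j)^2$.
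From $D_j\ge A$ we get $\diag(A)\le D_j\le\Lambda_j\hat A_j$. Hence
\[
 \dist(u^j)-\dist(u^{j+1})\le\|\hat A_j^{-1}r^j\|_{\diag(A)}\le\Lambda_j^{1/2}C_*\|u^0\|_a .
\]
Lemma~\ref{lem:approx}(a) and Lemma~\ref{lem:jacobi} with $\varepsilon=0$ give
$\dist(u^J)\le c\sqrt{k\log k}\,\|u^J\|_a$. By Lemma~\ref{lem:vortex}, this is at most $\dist(u^0)/2$ if $c_4$ is small.
Summation over $j$ completes the proof.
\end{proof}

The velocity errors of inexact Uzawa smoothers, of Braess-Sarazin smoothers, and of \eqref{eq:uzawa} have this form,
with $r^j=Au^j+B^Tp$ and $p$ the current pressure error. The left-hand sum counts the products with $A$ in the velocity updates.
Since
\[
 \|r^j\|_{\hat A_j^{-1}}\le\|u^j\|_a+\|B^Tp\|_{\hat A_j^{-1}}\le\|u^j\|_a+\|p\|_0,
\]
the condition on $r^j$ holds whenever the errors, starting from $(z,0)$, stay bounded in $H^1\times L^2$ by a fixed multiple of $\|z\|_a$.
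This is what we mean by a stable method. Nothing else is assumed about the pressure updates or the coarse solver.
By \eqref{eq:energy} and \eqref{eq:y}, the cycles (i) and (iii) satisfy the condition with $C_*=c/\theta$.
Thus $n_A$ is of optimal order in (i), and optimal up to the factor $k^{\varepsilon_0/2}$ in (iii).

The theorem also shows why the polynomials of \cite{JLWZ22} had to be replaced. They have the form
\[
 P(t)=\frac{\bar c}{t}\Big(1-\prod_{i=1}^n(1-t/t_i)\Big),\qquad \bar c\le1,\quad t_i\in[1/2,1].
\]
Each factor is bounded by $1$ on $[0,1]$, and its derivative by $2$. Hence $\max P\le2n$.
With a bounded number of stable steps, these polynomials need $n\ge c\,k\log k$.

The order of $n_S$ is necessary as well, for one smoothing step and degree halving. Let $\beta'\le1$ be the inf-sup constant of the pair
$(V_\ell,Q_{\ell-1})$. Under (M) and degree halving, $\beta'\ge c$ by Theorem~\ref{thm:infsup}(b).
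Take $q\in Q_\ell$ with $\|q\|_0=1$ and $\|q\|_{b,\ell}=\beta_\ell$, and let $\delta$ be its $L^2$ distance from $Q_{\ell-1}$.
The inf-sup condition for the best approximation gives $\beta'(1-\delta)\le\beta_\ell+\delta$, so
$\delta\ge(\beta'-\beta_\ell)/2$. Applied to the error $(0,q)$, the smoother changes the pressure by $\hat S^{-1}\tilde Sq$, and
\[
 \|\hat S^{-1}\tilde Sq\|_0\le n_S\|\tilde Sq\|_{\hat S^{-1}}\le n_S\|q\|_{\tilde S}\le n_S\beta_\ell .
\]
After any coarse correction, the pressure error is therefore at least $\beta'/2-2n_S\beta_\ell$.
A reduction to $\beta'/4$ in one cycle requires $n_S\ge\beta'/(8\beta_\ell)$.

\section{Conclusions and Outlook}\label{sec:concl}

The two Chebyshev degrees in the symmetric inexact Uzawa smoother have separate tasks. The velocity degree has to
compensate for $\sqrt\kappa$, and the pressure degree for $1/\beta$. With the choices of Theorem~\ref{thm:degrees},
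one smoothing step gives a W-cycle that converges uniformly in the mesh size and the finite element degree, also on nonconvex
domains. For the uniformly stable pairs and diagonal scaling, the required number of operator applications is of exact order
$\sqrt{k\log k}$ within the class of Theorem~\ref{thm:lower}.

Several points remain open. For Taylor-Hood elements, we do not know whether the factor $k^{\varepsilon_0/2}$ or the shift can
be removed, nor whether the product $n_An_S$ is the least possible work. The lower bound does not cover Krylov
acceleration or distributive smoothers. The analysis does not include the V-cycle, inexact quadrature, or uniformity as
$\gamma\to\infty$. Finally, the results fix the growth of the degrees but not the constants, and we have not tested the new
polynomials numerically.

\appendix
\section{Degree-Explicit inf-sup Conditions}\label{app}

Part (a) below follows by tracking the degree in Zulehner's proof \cite{Zul22}. The exponent is not claimed to be sharp,
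and any algebraic bound serves our purpose. Part (b) is the result of Bernardi and Maday \cite{BM99}, transferred to our meshes.

\begin{Theorem}\label{thm:infsup}
Let $\cT_\ell$ satisfy (M).
\begin{itemize}
\item[(a)] If $k'\le k-1$, then $\beta_\ell\ge c\,k^{-1-d/2}$.
\item[(b)] If $k'\le\omega k$ with $\omega<1$, then $\beta_\ell\ge c$, where $c$ depends on $\omega$.
\end{itemize}
\end{Theorem}

\begin{proof}
Hats denote composition with $T_\tau$. For $v\in V$ and $q\in Q_\ell$,
\begin{equation}\label{eq:bref}
 b(v,q)=\sum_\tau\int_{(-1,1)^d}\hat v\cdot\cof(DT_\tau)\nabla\hat q\,dx,
\end{equation}
and (M) implies $\cof(DT_\tau)\nabla\hat q\in\cQ_{k'}^d$.

(a) Define $v\in V_\ell$ to be zero at the nodes on $\partial\Omega$, and at all other nodes by
\[
 \hat v(x)=\sum_{i:\,|x_i|<1}\partial_i\hat q(x)\,\partial_iT_\tau(x).
\]
Only tangential derivatives occur, so neighboring cells give the same values. The Gauss-Lobatto rule is exact in \eqref{eq:bref}.
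With the tensor weights $w_x$, it gives
\[
 b(v,q)=\sum_\tau\ \sum_{x:\,T_\tau(x)\notin\partial\Omega}w_x\det DT_\tau(x)\sum_{i:\,|x_i|<1}|\partial_i\hat q(x)|^2
 \ \ge\ c\,h^{-2}\|v\|_0^2 .
\]
Legendre expansion shows that $P(1)^2\le\frac12k^2\|P\|^2$ for degree $k-1$, and that
$P(1)^2+P(-1)^2\le\frac12k(k-1)\|P\|^2$ for degree $k-2$. Hence
\[
 \sum_{i<k}w_iP(\xi_i)^2\ge\frac{\|P\|^2}{k+1}\qquad\text{and}\qquad
 \sum_{0<i<k}w_iP(\xi_i)^2\ge\frac{2\|P\|^2}{k+1},
\]
respectively. We may assume that $T_\tau(-1,\dots,-1)\in\Omega$. Then no node whose coordinates are all less than $1$ lies on
$\partial\Omega$. Apply the second bound to $\partial_i\hat q$ in the variable $x_i$, and the first in the other variables.
This gives $b(v,q)\ge c\,k^{-d}h^2\|\nabla q\|_0^2$.

The geometric mean of the two lower bounds for $b(v,q)$, with the inverse inequality $\|v\|_a\le c\,k^2h^{-1}\|v\|_0$, yields
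$h\|\nabla q\|_0\le c\,k^{2+d/2}\|q\|_{b,\ell}$. As in \cite{Ver84b}, the continuous inf-sup condition and
Lemma~\ref{lem:approx}(a) give
\[
 \|q\|_0\le c\,\|q\|_{b,\ell}+c\,(h/k)\|\nabla q\|_0\le c\,k^{1+d/2}\|q\|_{b,\ell}.
\]

(b) By (a), we may assume $k\ge2/(1-\omega)$. Write $v\in H_0^1(-1,1)$ as
$v=\sum_{n\ge1}v_n(L_{n+1}-L_{n-1})$, where
\[
 v_n=-\tfrac12\int_{-1}^1vL_n'\,dx,\qquad |v_n|\le n\|v\| .
\]
Let $\chi_n=1$ for $n\le k'+1$, let $\chi_n=0$ for $n\ge k$, and interpolate linearly in between. Then
$|\chi_{n+1}-\chi_n|\le c/k$. Put
\[
 Gv=\sum_n\chi_nv_n(L_{n+1}-L_{n-1}).
\]
This polynomial has degree at most $k$ and vanishes at $\pm1$. Moreover, $\|(Gv)'\|\le\|v'\|$, and $v-Gv$ is orthogonal to all polynomials of degree $k'$.
The $n$th Legendre coefficient of $Gv$ is $\chi_{n+1}$ times that of $v$, plus
$(\chi_{n-1}-\chi_{n+1})v_{n-1}$, where $v_0=v_{-1}=0$. Hence
\[
 \|Gv\|^2\le2\|v\|^2+c\sum_{n\le k}\frac{n^2}{k^2}\,\frac{\|v\|^2}{2n+1}\le c\|v\|^2 .
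\]
The tensor product of $G$ is therefore bounded on $H_0^1((-1,1)^d)$. By \eqref{eq:bref}, it preserves $b(\cdot,q)$ on $H_0^1(\tau)^d$.

Let $\bar q$ be the cellwise mean of $q$. The continuous inf-sup condition on the cells now gives
$\|q-\bar q\|_0\le c\|q\|_{b,\ell}$. The stability of $\cQ_2$ velocities with piecewise constant pressures \cite{MT02} gives
$\|\bar q\|_0\le c\|\bar q\|_{b,\ell}\le c(\|q\|_{b,\ell}+\|q-\bar q\|_0)$. The two bounds prove (b).
\end{proof}

\end{document}
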